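\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\bH{\mathbb{H}}
\def\cV{\mathcal{V}}
\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\KL{\mathbb{D}_{\mathrm{KL}}}
\def\Res{\mathrm{Res}}
\def\dd{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\bf When Dependence Maximization Yields Sufficient Representations: A Spectral Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep dimension reduction learns a standard Gaussian representation that has maximal distance covariance with the response. The method rests on the premise that such a representation is sufficient. We determine the kernels for which this premise is correct. Consider a translation-invariant kernel on the representation space with spectral measure $\Lambda$. Under mild growth and aperiodicity conditions, the optimal representations are sufficient in every regression problem if and only if $|\xi|^2\Lambda(\mathrm{d}\xi)$ has unbounded mass on unit balls. Hence no rotation-invariant kernel has this property in three or more dimensions, whereas the distance $\sum_j|z_j-z_j'|^\alpha$ has it in every dimension when $\alpha<1$. At the borderline $\alpha=1$, the answer depends on the Hausdorff dimension $k$ of the family of conditional distributions. If distance covariance is computed from finitely many, but at least $2k+1$, generic projections, then $k+1$ outputs guarantee sufficiency and $k$ outputs do not. For the Euclidean distance, $2k+1$ outputs are enough, and a power of the excess risk bounds the prediction error. We also prove that neural network estimators are asymptotically sufficient, although their target is not unique.
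\end{abstract}

\section{Introduction}

A representation $R(X)$ is sufficient for a response $Y$ if $Y\indep X\mid R(X)$. This notion underlies linear sufficient dimension reduction \citep{li} and its nonlinear extension \citep{lee}. The deep dimension reduction (DDR) method of \citet{ddr} looks for such a representation by maximizing the distance covariance \citep{szekely} between $R(X)$ and $Y$. It also requires $R(X)$ to be standard Gaussian, so that the components are independent. The dependence term is estimated by a $U$-statistic, and no decoder has to be fitted.

It is not clear, however, that this objective has the right optimizers. Criteria based on mutual information \citep{zheng} or on an ensemble of regressions \citep{tang} obey a data processing inequality, but they require an auxiliary nonparametric fit. Distance covariance obeys no such inequality. Theorem 3.2 of \citet{ddr} asserts that every sufficient Gaussian representation is optimal. Its proof treats two variables with Gaussian marginals as jointly Gaussian, and the example in Theorem \ref{main}(b) below contradicts the assertion. What a user of the method needs is the converse, that optimal representations are sufficient. The same issue arises in later work. \citet{chen} prove that the optimizer of a related criterion is measurable with respect to the central $\sigma$-field, and \citet{ge} assume that it generates this $\sigma$-field. Consistency of the estimated map, as opposed to its excess risk, is left open by \citet{ddr}.

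Mathematically, the closest work concerns deterministic solutions of quadratic transport problems. \citet{dumont} study the Gromov--Wasserstein problem for inner products and squared distances. For squared distances, \citet{hsy} show that all optimal couplings are maps when the source has larger dimension than the target, and give a counterexample in equal dimensions. Those kernels have finite rank. We allow kernels of infinite rank, and our target is a space of probability distributions. \citet{murray} ask whether an optimal embedding is a function of the data, which is the opposite direction to ours.

This paper makes three contributions.
\begin{itemize}
\item We give a necessary and sufficient condition on the kernel for dependence maximization to produce sufficient representations in every regression problem (Theorem \ref{main}). The usual kernels violate it. A small change of the distance satisfies it.
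\item For the usual exponent $\alpha=1$, we show that a few additional outputs restore sufficiency (Theorem \ref{dim}). The exact number is $k+1$ for projected distance covariance. For the Euclidean distance it lies between $k+1$ and $2k+1$. No differentiability of the model is required.
\item We prove that small excess risk implies approximate sufficiency at a finite resolution (Theorem \ref{cons}), with a polynomial rate for the original DDR objective (Theorem \ref{calib}).
\end{itemize}

Section \ref{setup} sets up the problem. Section \ref{pop} states the population results, and Section \ref{theory} treats consistency. Section \ref{concl} lists open questions. All proofs are in the appendix.

\section{Sufficient representation and distance covariance}\label{setup}

\subsection{Sufficiency}

Let $(X,Y)\in\R^p\times\R^q$, and let $Q_X$ be the conditional distribution of $Y$ given $X$. Class labels are coded as one-hot vectors. An \emph{encoder} is a random vector $Z\in\R^d$ with $Z\indep Y\mid X$. This includes every $Z=R(X)$ and allows independent randomization. The encoder is \emph{sufficient} if $Y\indep X\mid Z$. It is \emph{Gaussian} if its law $\mu_Z$ equals $\gamma=N(0,I_d)$.

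Write $W_1$ for the Wasserstein distance. We assume (A1) throughout, and (A2) only where stated.
\begin{enumerate}
\item[(A1)] $\E(|Y|\mid X)\le B_0$ almost surely, for a constant $B_0$.
\item[(A2)] For an integer $k\ge0$, $Q_X$ lies almost surely in a Borel set $\mathcal P$ of distributions whose $(k+1)$-dimensional Hausdorff measure with respect to $W_1$ is zero.
\end{enumerate}
Condition (A2) holds if $Q_X=P_{s(X)}$, where $s:\R^p\to\R^k$ is measurable and $t\mapsto P_t$ is locally Lipschitz. One example is $Y=g(s(X))+\epsilon$ with Lipschitz $g$ and independent noise $\epsilon$, which may be zero. The law of $s(X)$ is arbitrary.

\subsection{Distance covariance with a general kernel}

Let $\Lambda$ be a symmetric measure on $\R^d\setminus\{0\}$ with $\int\min(1,|\xi|^2)\dd\Lambda<\infty$, and put
\[
\rho(z)=\int(1-\cos\ip{\xi}{z})\,\Lambda(\mathrm d\xi).
\]
With primes denoting independent copies, define
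\[
\cV(Z)=\E\,\rho(Z-Z')|Y-Y'|+\E\rho(Z-Z')\,\E|Y-Y'|-2\,\E\,\rho(Z-Z')|Y-Y''|.
\]
The choice $\rho(z)=|z|$, for which $\Lambda(\mathrm d\xi)=c|\xi|^{-d-1}\mathrm d\xi$, gives the squared distance covariance. Bounded $\rho$ give Hilbert--Schmidt independence criteria \citep{sej}. We assume (K1) throughout. Condition (K2) is used only for the negative result.
\begin{enumerate}
\item[(K1)] $|\rho(z+h)-\rho(z)|\le C(1+|h|)$ for all $z,h$.
\item[(K2)] If $\cos\ip{\xi}{z_n}\to1$ for $\Lambda$-almost every $\xi$, then $z_n\to0$.
\end{enumerate}
Every bounded or subadditive $\rho$ satisfies (K1). Condition (K2) excludes periodic and almost periodic kernels.

Euclidean space has strong negative type \citep{lyons}. This means that there is an injective mean embedding $\mathsf m$ of the distributions on $\R^q$ with finite mean into a separable Hilbert space $\bH$, with
\begin{equation}\label{embed}
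\ip{\mathsf m(P)-\mathsf m(P')}{\mathsf m(Q)-\mathsf m(Q')}=-\iint|y-y'|\,(P-P')(\mathrm dy)\,(Q-Q')(\mathrm dy').
\end{equation}
Put $M=\mathsf m(Q_X)-\mathsf m(\mu_Y)$ and $B=2\sqrt{B_0}$.

\begin{lemma}\label{reduce}
We have $\E M=0$ and $\|M\|\le B$. An encoder $Z$ is sufficient if and only if $M$ is almost surely a function of $Z$. If $\E|Z|<\infty$, then
\begin{equation}\label{quad}
\cV(Z)=-\E\,\rho(Z-Z')\ip{M}{M'}.
\end{equation}
\end{lemma}

\section{Sufficiency of the optimal representation}\label{pop}

\subsection{Population objective function}

For $\lambda\in(0,\infty]$, the DDR objective and the excess risk are
\[
\cL(Z)=-\cV(Z)+\lambda\,\KL(\mu_Z\|\gamma),\qquad \cE(Z)=\cL(Z)-\inf\cL .
\]
The infimum is over all encoders, and $\cL=\infty$ when the divergence is infinite. The value $\lambda=\infty$ stands for maximizing $\cV$ over Gaussian encoders.

\begin{lemma}\label{exist}
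The infimum of $\cL$ is attained. If the law of $X$ has no atoms, the infimum is unchanged when it is restricted to encoders of the form $R(X)$.
\end{lemma}

For atomless $X$, a statement about all minimizers therefore applies to every optimal map $R$.

\subsection{Kernels that always give sufficiency}

Define
\[
\kappa(\rho)=\sup_{\zeta\in\R^d}\int_{|\xi-\zeta|\le1}|\xi|^2\,\Lambda(\mathrm d\xi).
\]

\begin{theorem}\label{main}
Fix $d\ge1$.
\begin{enumerate}
\item[(a)] Suppose that $\kappa(\rho)=\infty$. Then for every $(X,Y)$ satisfying (A1) and every $\lambda\in(0,\infty]$, all minimizers of $\cL$ are sufficient.
\item[(b)] Suppose that $\kappa(\rho)<\infty$ and (K2) holds. Then there is a classification problem with $X\sim N(0,I_{d+1})$ in which no maximizer of $\cV$ over Gaussian encoders is sufficient. This problem satisfies (A2) with $k=d$, and it has a sufficient representation $R^*(X)\sim\gamma$.
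\end{enumerate}
In particular, under (K2), the Gaussian maximizers of $\cV$ are sufficient in every problem if and only if $\kappa(\rho)=\infty$.
\end{theorem}

The criterion has a simple explanation. Suppose that two different conditional distributions are encoded at the same locations. One can begin to separate them by moving them a distance $r$ in opposite directions. At an optimum, this costs about $r^2$. If the directions alternate at frequency $\zeta$, the newly visible dependence is worth about $r^2|\zeta|^2\Lambda\{|\xi-\zeta|\le1\}$. Some frequency makes the move profitable when $\kappa(\rho)=\infty$. The proof has to make this precise for encoders with no regularity.

\begin{corollary}\label{examples}
Part (a) applies to $\rho(z)=\sum_{j=1}^d|z_j|^\alpha$ for all $0<\alpha<1$ and all $d$. Part (b) applies in every dimension to $|z|$, $\sum_j|z_j|$, $1-e^{-|z|}$ and $1-e^{-|z|^2}$. It also applies to every nonzero rotation-invariant $\rho$ when $d\ge3$.
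\end{corollary}

\subsection{The number of outputs at the borderline}

Now consider
\begin{equation}\label{norm}
\rho(z)=c_0|z|+\sum_{j=1}^Jc_j|\ip{a_j}{z}|,\qquad c_0\ge0,\quad c_j>0,\quad |a_j|=1 .
\end{equation}
The case $J=0$ is the original DDR objective. When $c_0=0$, the criterion is a weighted sum of the distance covariances of $Y$ with projections of $Z$. Random projections are already used to speed up distance covariance \citep{huanghuo}. Here the directions stay fixed during training.

\begin{theorem}\label{dim}
Assume (A2), let $\rho$ be given by \eqref{norm}, and let $\lambda\in(0,\infty]$. All minimizers of $\cL$ are sufficient in each of the following cases:
\begin{enumerate}
\item[(a)] $d\ge k+1$, $J\ge2k+1$, and any $k+1$ of the $a_j$ are linearly independent;
\item[(b)] $d\ge2k+1$ and $c_0>0$.
\end{enumerate}
If $d=k\ge1$ and $\lambda=\infty$, then for every norm of the form \eqref{norm} there is a problem satisfying (A2) in which no minimizer is sufficient.
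\end{theorem}

Independent uniform directions satisfy the independence condition in (a) almost surely. The weights $c_j$ may be arbitrarily small. So an arbitrarily small perturbation of the DDR objective has the exact threshold $k+1$.

\section{Consistency}\label{theory}

Exact sufficiency alone is a weak guarantee, since a measurable map can store all of $X$ in the digits of one number. We therefore ask that the information be readable at a finite resolution. For $s\in\{1,\frac12,\frac14,\dots\}$, let $[Z]_s$ be the dyadic cube of side $s$ that contains $Z$. Define
\[
\Res_s(Z)=\E\big\|M-\E(M\mid[Z]_s)\big\|^2 .
\]
This is the mean energy distance between the conditional laws of $Y$ given $X$ and given $[Z]_s$. It does not refer to a particular target map, so non-uniqueness causes no difficulty.

To define an estimator, suppose that $|\rho(z+h)-\rho(z)|\le C_\rho|h|^\alpha$ for some $\alpha\in(0,1]$. Let $\mathsf W$ be the optimal transport distance with cost $|z-z'|^\alpha$. Given an i.i.d.\ sample of size $n$, let $\widehat\cV_n(R)$ be the unbiased fourth-order $U$-statistic for $\cV(R(X))$. Fix $\lambda'>2B^2C_\rho$ and set
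\[
\widehat R_n\in\arg\min_{R\in\mathbf R_n}\Big\{-\widehat\cV_n(R)+\lambda'\,\mathsf W\Big(\frac1n\sum_{i=1}^n\delta_{R(X_i)},\gamma\Big)\Big\}.
\]
We impose two conditions on the networks.
\begin{enumerate}
\item[(N1)] $\mathbf R_n$ is a finite set of ReLU networks with outputs of size $O(\log n)$, and $\log|\mathbf R_n|=o(n/\log^2n)$.
\item[(N2)] $\min_{R'\in\mathbf R_n}\E|R'(X)-R(X)|\to0$ whenever $\E|R(X)|<\infty$.
\end{enumerate}
Both hold for clipped networks whose size, weight range and weight precision grow slowly to infinity.

\begin{theorem}\label{cons}
Suppose that the hypotheses of Theorem \ref{main}(a), \ref{dim}(a) or \ref{dim}(b) hold.
\begin{enumerate}
\item[(a)] For each $\lambda\in(0,\infty]$, $\ \sup\{\Res_s(Z):\cE(Z)\le\varepsilon\}\to0$ as $(s,\varepsilon)\to(0,0)$.
\item[(b)] If $X$ is atomless, $Y$ is bounded and (N1)--(N2) hold, then
\[
\lim_{s\to0}\ \limsup_{n\to\infty}\ \E_{\mathrm{sample}}\,\Res_s(\widehat R_n(X))=0 .
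\]
\end{enumerate}
\end{theorem}

For the original DDR objective, part (a) holds with a rate for each conditional mean. We use a covering version of (A2), in which $k\ge0$ need not be an integer.
\begin{enumerate}
\item[(A3)] $Q_X$ lies almost surely in a set that, for every $\delta\in(0,1]$, can be split into at most $A_0\delta^{-k}$ Borel pieces of $W_1$-diameter at most $\delta$.
\end{enumerate}

\begin{theorem}\label{calib}
Assume (A3) with $2k<d$. Let $\rho$ be given by \eqref{norm} with $c_0>0$, and let $\lambda\in(0,\infty]$. For every $g\in C_c^\infty(\R^q)$ and every encoder with $\varepsilon=s+\cE(Z)\le1/2$,
\[
\E\big(\E[g(Y)\mid X]-\E[g(Y)\mid[Z]_s]\big)^2\le C\,\varepsilon^{\frac{d-2k}{2d+2}}\sqrt{\log(1/\varepsilon)} .
\]
The constant depends only on $g,d,k,A_0,B_0,\rho$ and $\lambda$.
\end{theorem}

For bounded $Y$, this covers the regression function and the class probabilities. Thus any bound on the excess risk $\cE$ of a DDR estimator yields a bound on the predictive information that it loses.

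\section{Conclusion and future work}\label{concl}

Whether dependence maximization always yields sufficiency is decided by the high-frequency behavior of the kernel. Detecting every form of dependence is not enough, as the Gaussian kernel shows. It is not necessary either, since $\sum_j|z_j|^\alpha$ examines one coordinate at a time.

Several questions remain. We have not found the exact threshold for the Euclidean distance, only the bounds $k+1$ and $2k+1$. The negative result is proved for the exact Gaussian constraint and not for finite $\lambda$. We give no rate under Theorem \ref{main}(a), and we do not claim that the exponent in Theorem \ref{calib} is optimal. Finally, our results concern global minimizers and near-minimizers. They say nothing about the training dynamics.

\section{Appendix}

The positive results use one argument. If an optimizer is not sufficient, we move mass around small closed polygons and compare the linear loss in \eqref{quad} with the quadratic gain. Sections \ref{prelim} and \ref{cyc} prepare this argument. The constants $c,C>0$ may change from line to line.

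\subsection{Proofs of Lemmas \ref{reduce} and \ref{exist}}

\begin{proof}[Proof of Lemma \ref{reduce}]
The embedding commutes with mixtures, so $\E M=0$. By \eqref{embed} and Kantorovich duality,
\begin{equation}\label{w1}
\|\mathsf m(P)-\mathsf m(P')\|^2\le2W_1(P,P'),\qquad|\ip{\mathsf m(P)-\mathsf m(P')}{M}|\le2W_1(P,P').
\end{equation}
In particular $\|M\|^2\le4B_0$. The law of $Y$ given $(X,Z)$ is $Q_X$. The centered embedding of the law of $Y$ given $Z$ is $\E(M\mid Z)$. By injectivity, the two laws agree if and only if $M=\E(M\mid Z)$. Finally, $\cV$ is the expectation of $\rho(Z-Z')$ times the doubly centered distance between $Y$ and $Y'$. Given $(X,Z,X',Z')$, the latter has mean $-\ip M{M'}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exist}]
Any law $\pi$ on $\R^d\times\bH$ with second marginal $\mu_M$ comes from an encoder: draw $Z$ from $\pi(\cdot\mid M)$. So we may optimize over such laws. By (K1), $|\cV|\le C(1+\E|Z|)$. By the Donsker--Varadhan inequality, $\E|Z|^2\le4\KL(\mu_Z\|\gamma)+C$. Hence $\cL$ is bounded below, and $\E|Z|^2$ is bounded on its sublevel sets. These sets are tight. On them $\cV$ is weakly continuous, by uniform integrability, and the divergence is lower semicontinuous. So a minimizer exists.

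Let $X$ be atomless and $\cL(Z)<\infty$. Split $\bH$ into countably many cells of diameter at most $\delta$. Given a cell of positive probability for $M$, the law of $X$ is atomless. So a measurable map sends it to the law of $Z$ given that cell. The resulting $R(X)$ has law $\mu_Z$, and \eqref{quad} gives $|\cV(R(X))-\cV(Z)|\le4B\delta\,\E\rho(Z-Z')$. Let $\delta\to0$.
\end{proof}

\subsection{Three preliminary estimates}\label{prelim}

For a signed measure $\tau$ on $\R^d$ with zero mass and finite first moment, put
\[
\|\tau\|_\rho^2=-\iint\rho(z-z')\,\tau(\mathrm dz)\tau(\mathrm dz')=\int\Big|\int e^{i\ip\xi z}\tau(\mathrm dz)\Big|^2\Lambda(\mathrm d\xi).
\]
Let $\|f\|_*$ be the least constant such that $|\int f\dd\tau|\le\|f\|_*\|\tau\|_\rho$ for all such $\tau$.

Fix an encoder with $\cE=\cE(Z)\le1$. Let $\pi$ be the law of $(Z,M)$, write $\mu=\mu_Z$, and define
\[
F(z)=-\E[\rho(z-Z)M]\in\bH .
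\]
Since $\E M=0$ and $\E|Z|\le C$, condition (K1) shows that $F$ is continuous and $\|F\|_\infty\le C$.

\begin{lemma}\label{basic}
Let $\pi'$ have the same marginals as $\pi$, and put $\mathrm{cost}(\pi')=\int\ip m{F(z)}\dd(\pi-\pi')$. Then $\cE+2\,\mathrm{cost}(\pi')\ge0$. Moreover, for all unit vectors $e\in\bH$ and all $f$ with $\|f\|_*<\infty$,
\[
\Big(\int f(z)\ip em\dd(\pi'-\pi)\Big)^2\le\|f\|_*^2\,\big(\cE+2\,\mathrm{cost}(\pi')\big).
\]
\end{lemma}

\begin{proof}
Let $\tau_e(\mathrm dz)=\int\ip em(\pi'-\pi)(\mathrm dz,\mathrm dm)$, which has zero mass. Expanding \eqref{quad} in an orthonormal basis $(e_i)$ that contains $e$ gives
\begin{equation}\label{expand}
\cV(\pi')-\cV(\pi)=-2\,\mathrm{cost}(\pi')+\sum_i\|\tau_{e_i}\|_\rho^2 .
\end{equation}
The two laws have the same penalty, so the left side is at most $\cE$.
\end{proof}

\begin{lemma}\label{dens}
There is a constant $L$, independent of the encoder, such that $\mu\{\mathrm d\mu/\mathrm d\gamma>L\}\le\cE$. In particular, minimizers satisfy $\mu\le L\gamma$.
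\end{lemma}

\begin{proof}
Only $\lambda<\infty$ needs proof. Put $r=\mathrm d\mu/\mathrm d\gamma$ and $t=\mu\{r>L\}$, and assume $t>0$. On the event $\{r(Z)>L\}$, replace $Z$ by an independent Gaussian vector. The new density ratio is $\tilde r=r1_{\{r\le L\}}+t$. Convexity of $x\log x$ and Jensen's inequality give
\[
\int\tilde r\log\tilde r\dd\gamma\le\int_{r\le L}r\log r\dd\gamma+t\int(1+\log\tilde r)\dd\gamma\le\KL(\mu\|\gamma)-t(\log L-1).
\]
Identity \eqref{expand} only requires equal second marginals. It shows that $\cV$ drops by at most $4B\|F\|_\infty t$. For $L$ large enough, $\cL$ therefore drops by at least $t$. Hence $t\le\cE$.
\end{proof}

\begin{lemma}\label{sample}
For $w\in L^2(\gamma)$ with values in a separable Hilbert space, put $\hat w(\xi)=\int e^{-i\ip\xi z}w(z)\gamma(\mathrm dz)$. Let $I$ run over a grid of congruent cubes. Then
\[
\sum_I\sup_I\|\hat w\|^2\le C\|w\|_{L^2(\gamma)}^2,\qquad\int|\xi|^2\|\hat w\|^2\dd\Lambda\le C\kappa(\rho)\|w\|_{L^2(\gamma)}^2 .
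\]
\end{lemma}

\begin{proof}
Apply the Sobolev inequality with $d$ derivatives on each cube, coordinate by coordinate, and sum. By Plancherel's theorem the result is at most $C\int(1+|z|^2)^d\|w\|^2e^{-|z|^2}\dd z$. This proves the first bound. The second follows from the first.
\end{proof}

\subsection{Moving mass around polygons}\label{cyc}

Let $Z$ be a minimizer, and let $\Gamma$ be the support of $\pi$. By Lemma \ref{basic}, $\pi$ maximizes $\int\ip m{F(z)}\dd\pi'$ among all couplings of its marginals. This linearization is standard for quadratic transport problems \citep{dumont}. The integrand is bounded and continuous. Hence $\{(F(z),m):(z,m)\in\Gamma\}$ is cyclically monotone \citep[Theorem 5.10]{villani}.

By Rockafellar's theorem \citep{rock}, there is a convex function $u$ on $\bH$ with $m\in\partial u(F(z))$ for all $(z,m)\in\Gamma$. Its construction is a supremum of affine functions whose slopes are among these $m$, so $u$ is $B$-Lipschitz. The function $\psi=u\circ F$ is bounded and continuous, and
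\begin{equation}\label{Delta}
\Delta(z,m;h):=\psi(z+h)-\psi(z)-\ip m{F(z+h)-F(z)}\ge0\qquad\text{for }(z,m)\in\Gamma,\ h\in\R^d .
\end{equation}

Suppose that $Z$ is not sufficient. Let $\Pi$ be the law of $(Z,M_1,M_2)$, where $M_1,M_2$ are conditionally independent copies of $M$ given $Z$. By Lemma \ref{reduce}, there are a unit vector $e$, numbers $x\in\R$ and $b,K>0$, and a Borel set $A$ with $\Pi(A)>0$, such that on $A$
\begin{equation}\label{split}
|z|\le K,\qquad(z,m_1),(z,m_2)\in\Gamma,\qquad\ip e{m_1}\ge x+b,\qquad\ip e{m_2}\le x-b .
\end{equation}

Split $A$ into finitely many Borel sets $A_l$. Let $q_l$ be the Lebesgue density of the $z$-marginal of $\Pi$ restricted to $A_l$. For each $l$, choose a closed polygon $0=w^l_0,w^l_1,\dots,w^l_n=0$ with $n\in\{2,4\}$. Choose a measurable $\beta:\R^d\to[0,1]$, and put
\[
\omega_l(z)=\tfrac14\,\beta(z)\min_tq_l(z+w^l_t).
\]
For every $l$, $z$ and $t=1,\dots,n$, move mass $\omega_l(z)\dd z$ from $z+w^l_{t-1}$ to $z+w^l_t$, keeping $m$ fixed. For odd $t$, the moved values of $m$ have the law of $M_1$ given $A_l$ and $Z=z+w^l_{t-1}$. For even $t$, use $M_2$ instead.

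\begin{lemma}\label{cycle}
These moves turn $\pi$ into a probability measure $\pi'$ with the same marginals. Its cost is the integral of $\Delta$ over the moved mass. Suppose that, whenever $\omega_l(z)>0$, the function $f$ increases along the odd edges of the polygon based at $z$ and decreases along the even edges. Then
\[
b^2\Big(\sum_l\int\omega_l(z)\,\{f(z+w_1^l)-f(z)\}\dd z\Big)^2\le2\|f\|_*^2\,\mathrm{cost}(\pi').
\]
\end{lemma}

\begin{proof}
Both $(Z,M_1)$ and $(Z,M_2)$ have law $\pi$. So for each $t$, the removed measure summed over $l$ is at most $\pi/4$, and $\pi'\ge0$. The polygons are closed, so both marginals are preserved. The terms involving $\psi$ in \eqref{Delta} therefore integrate to zero over the moved mass, which gives the formula for the cost. For the same reason, we may replace $\ip em$ by $\ip em-x$ in Lemma \ref{basic}. By \eqref{split}, each move then contributes at least $b$ times the absolute increment of $f$. Keep only the first edges.
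\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}

Suppose that a minimizer is not sufficient. We show that $\kappa(\rho)<\infty$. Split the frequency space into congruent cubes $I$ of diameter $1/(2K)$, and put
\[
N_I(h)=\int_I(1-\cos\ip\xi h)\dd\Lambda,\qquad N(h)=\sup_IN_I(h)\le\rho(h).
\]
We bound the quantity $T(h)=\int\{\Delta(z,m;h)+\Delta(z,m;-h)\}\dd\pi$ from both sides.

\medskip\noindent\textbf{A. The lower bound.}
Let
\[
f_I(z)=\int_I(e^{i\ip\xi z}-1)(e^{-i\ip\xi h}-1)\,\Lambda(\mathrm d\xi).
\]
By the Cauchy--Schwarz inequality, its real and imaginary parts satisfy $\|\cdot\|_*^2\le2N_I(h)$. For $|z|\le K$, the factor $e^{i\ip\xi z}$ varies by at most $1/2$ over $I$. Therefore
\[
|f_I(z+h)-f_I(z)|=\Big|\int_Ie^{i\ip\xi z}\,2(1-\cos\ip\xi h)\dd\Lambda\Big|\ge N_I(h).
\]
Use the single piece $A$, with density $q$, and the polygon $0,h,0$. For all small $h$ we have $\int\min\{q(z),q(z+h)\}\dd z\ge\Pi(A)/2$. So one of the four functions $f=\pm\operatorname{Re}f_I,\pm\operatorname{Im}f_I$ satisfies
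\[
\int\min\{q(z),q(z+h)\}\,\{f(z+h)-f(z)\}_+\dd z\ge\Pi(A)N_I(h)/8 .
\]
Apply Lemma \ref{cycle} with $\beta(z)=1\{f(z+h)>f(z)\}$. The cost is at most $T(h)$, so $cN_I(h)^2\le N_I(h)T(h)$. The constant does not depend on $I$ or $h$. Thus, for all small $h$,
\begin{equation}\label{lower}
N(h)\le C\,T(h).
\end{equation}

\noindent\textbf{B. The upper bound.}
Write $\delta_h^2F(z)=F(z+h)-2F(z)+F(z-h)$, and put $\Theta=\delta_h^2\psi+B\|\delta_h^2F\|$. The integrand of $T(h)$ is at most $\Theta(z)$. Since $u$ is convex and $B$-Lipschitz, $\Theta\ge0$ on all of $\R^d$. Lemma \ref{dens} then gives $T(h)\le L\int\Theta\dd\gamma$.

Moving the second difference onto the Gaussian density gives $\int\delta_h^2\psi\dd\gamma\le C|h|^2$, because $\psi$ is bounded. Next, let $g(z)=\E(M\mid Z=z)\,(\mathrm d\mu/\mathrm d\gamma)(z)$, which is bounded. Then
\[
\delta_h^2F(z)=-2\int(1-\cos\ip\xi h)\,e^{i\ip\xi z}\hat g(\xi)\,\Lambda(\mathrm d\xi).
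\]
Put $g_I=\sup_I\|\hat g\|$. Lemma \ref{sample} gives $\sum_Ig_I^2<\infty$. The same lemma, applied to $w$, gives
\[
\int\|\delta_h^2F\|\dd\gamma=\sup_{\|w\|_\infty\le1}\int\ip w{\delta_h^2F}\dd\gamma\le\sup_w\,2\sum_IN_I(h)\,g_I\sup_I\|\hat w\|\le C\Big(\sum_Ig_I^2N_I(h)^2\Big)^{1/2}.
\]

\noindent\textbf{C. Conclusion.}
Given $\eta>0$, choose finitely many cubes such that the sum of $g_I^2$ over the remaining cubes is at most $\eta^2$. Each chosen cube has $N_I(h)\le\frac12|h|^2\int_I|\xi|^2\dd\Lambda$. By \eqref{lower} and part B,
\[
N(h)\le C_\eta|h|^2+C\eta N(h).
\]
Taking $\eta$ small gives $N(h)\le C|h|^2$ for all small $h$. Let $h\to0$ along each coordinate axis. Fatou's lemma gives $\int_I|\xi|^2\dd\Lambda\le C$ for all $I$. Hence $\kappa(\rho)<\infty$. \qed

\subsection{Proof of Theorem \ref{main}(b)}

We first design a response for which the identity map is optimal in a stable way. We then add an independent sign that is not worth encoding. An independent sign also appears in the one-dimensional example of \citet{hsy}.

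\medskip\noindent\textbf{A. A finite feature map.}
Let $\widetilde K(z,z')$ be the kernel $-\rho(z-z')$, doubly centered under $\gamma$. Let $\mathsf T$ be its integral operator on $L^2(\gamma)$. This operator is Hilbert--Schmidt, and $\ip v{\mathsf Tv}=\|v\gamma\|_\rho^2$ for $v$ of mean zero. For such $v$,
\begin{equation}\label{Tlip}
|\mathsf Tv(z)-\mathsf Tv(z')|\le C\|v\|_{L^2(\gamma)}\min(1,|z-z'|).
\end{equation}
Indeed, $\mathsf Tv$ is bounded by $C\|v\|$ because of (K1). Also,
\[
\mathsf Tv(z)-\mathsf Tv(z')=\int(e^{i\ip\xi z}-e^{i\ip\xi{z'}})\hat v\dd\Lambda ,
\]
so it remains to show $\int|\xi||\hat v|\dd\Lambda\le C\|v\|$. On $|\xi|\le1$, use $|\hat v(\xi)|\le C|\xi|\|v\|$. On $|\xi|>1$, where $\Lambda$ is finite, use the Cauchy--Schwarz inequality and Lemma \ref{sample}.

For $w\in\R^d$, define $v_w\in L^2(\gamma)$ by letting the density of $v_w\gamma$ be minus the Laplacian of the $N(w,I_d)$ density. Put
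\[
\rho_1(h)=\int(1-\cos\ip\xi h)|\xi|^2e^{-|\xi|^2/2}\dd\Lambda .
\]
For $v=v_w$ and $v=\partial v_w/\partial w_j$, the difference $\mathsf Tv(z)-\mathsf Tv(w)$ equals $-\rho_1(z-w)$ and $\partial_j\rho_1(z-w)$, respectively. By (K2), $\rho_1$ is bounded away from zero outside any neighborhood of the origin. By (K2) again, $\Lambda$ is not carried by a hyperplane, so the Hessian of $\rho_1$ at $0$ is positive definite. Hence one of these $d+1$ functions $v$ satisfies
\[
|\mathsf Tv(z)-\mathsf Tv(w)|\ge c_1\min(1,|z-w|).
\]
Each of them satisfies $\ip v{\mathsf Tv}\le C_1$. The constants $c_1,C_1$ do not depend on $z,w$.

Put $c_2=c_1/(2\sqrt{C_1})$. Choose a ball $U$ on which $2\rho(s-s')\le c_2^2/4$. Choose $K>1$ with $\gamma\{|z|>K-1\}\le\gamma(U)/2$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the positive eigenvalues of $\mathsf T$, followed by zeros if there are finitely many. Let $\phi_i=\mathsf T\phi_i/\theta_i$ be orthonormal eigenfunctions, and put $\chi=(\sqrt{\theta_i}\phi_i)_{i\le n}$. By \eqref{Tlip}, the map $\chi$ is bounded and Lipschitz. If $v^{(n)}$ is the projection of $v$ on the first $n$ eigenfunctions, then $\mathsf Tv^{(n)}=\ip a\chi$ for some $a\in\R^n$ with $|a|^2\le\ip v{\mathsf Tv}$.

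The functions $v$ above with $|w|\le K$ form a compact subset of $L^2(\gamma)$. So $v^{(n)}$ converges uniformly on this set to the projection of $v$ on $(\ker\mathsf T)^\perp$. By \eqref{Tlip}, we can fix $n$ with $\theta_n>\theta_{n+1}$ such that
\begin{equation}\label{bilip}
|\chi(z)-\chi(w)|\ge c_2\min(1,|z-w|)\qquad\text{for }z\in\R^d,\ |w|\le K .
\end{equation}
Conversely, each $\ip a\chi$ equals $\mathsf Tv$ for some $v$ with $\|v\gamma\|_\rho=|a|$. The Cauchy--Schwarz inequality then gives $|\chi(s)-\chi(s')|^2\le2\rho(s-s')$. Thus $|\chi(s)-\chi(s')|\le c_2/2$ on $U$.

\medskip\noindent\textbf{B. The model.}
Let $X=(S,X_{d+1})\sim N(0,I_{d+1})$ and $\epsilon=\operatorname{sign}X_{d+1}$. For $\eta>0$, let
\[
M^\circ=(\chi(S),\,\eta\epsilon1_U(S))\in\R^{n+1}.
\]
Let $O$ be a linear isometry from $\R^{n+1}$ onto the vectors in $\R^{n+2}$ with zero sum. Give $Y$ the $n+2$ class probabilities $(n+2)^{-1}\mathbf 1+t\,OM^\circ$, where $t>0$ is small enough to keep them positive. Then $\ip M{M'}=\sqrt2\,t^2\ip{M^\circ}{M^{\circ\prime}}$.

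The conditional laws lie in three Lipschitz images of subsets of $\R^d$, so (A2) holds with $k=d$. With $\Phi$ the normal distribution function, the vector
\[
R^*(X)=\Big(\Phi^{-1}\big(\tfrac12\Phi(S_1)+\tfrac121_{\{\epsilon=1\}}\big),S_2,\dots,S_d\Big)
\]
has law $\gamma$. It determines $(S,\epsilon)$, so it is sufficient.

For a Gaussian encoder $Z$, the value $\cV(Z)$ is a fixed positive multiple of $V_0+\eta^2\|\tau\|_\rho^2$, where
\[
V_0=\sum_i\sum_{j\le n}\theta_i\theta_j\{\E\,\phi_i(Z)\phi_j(S)\}^2,\qquad\tau=\E[\epsilon1_U(S)\delta_Z].
\]
Put $D=\sum_{j\le n}\theta_j^2-V_0$. The encoder $Z=S$ has $D=0$.

\medskip\noindent\textbf{C. Stability of the identity.}
This step is a quantitative form of von Neumann's trace inequality. Let $\mathsf P_Z^l$ be the projection in $L^2(\Pr)$ onto the span of $\phi_1(Z),\dots,\phi_l(Z)$, and define $\mathsf P_S^l$ in the same way. Put $b_l=\theta_l-\theta_{l+1}$. Put $b'_l=b_l$ for $l<n$, and $b'_n=\theta_n$. Then
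\[
V_0=\sum_l\sum_{l'\le n}b_lb'_{l'}\operatorname{tr}(\mathsf P_Z^l\mathsf P_S^{l'}).
\]
Each trace is at most $\min(l,l')$, with equality when $Z=S$. Keeping the deficits with $l=l'$ gives
\[
D\ge\frac12\sum_{l\le n}b_l^2\,\|\mathsf P_Z^l-\mathsf P_S^l\|_{\mathrm{HS}}^2 .
\]
For $a\in\{\frac12,1\}$, the operator $\sum_{i\le n}\theta_i^a\,\phi_i(Z)\otimes\phi_i(Z)$ is a fixed linear combination of those $\mathsf P_Z^l$ with $l\le n$ and $b_l>0$. Therefore
\[
\E\Big(\sum_{i\le n}\theta_i^a\{\phi_i(Z)\phi_i(Z')-\phi_i(S)\phi_i(S')\}\Big)^2\le CD .
\]
For $a=\frac12$, integrate over the primed variables and use orthonormality. This gives
\begin{equation}\label{stab}
\E\big(|\chi(Z)|-|\chi(S)|\big)^2\le CD,\qquad\E\big|\chi(Z)-\E[\chi(Z)\mid S]\big|^2\le CD .
\end{equation}
Combining the first bound with the case $a=1$, and using that $\chi$ is bounded,
\[
\E\big(|\chi(Z)-\chi(Z')|^2-|\chi(S)-\chi(S')|^2\big)^2\le CD .
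\]
By \eqref{bilip}, the integrand is at least $(3c_2^2/4)^2$ when $S,S'\in U$, $|Z|>K$ and $|Z'|\le K-1$. Since $\Pr(S'\in U,|Z'|\le K-1)\ge\gamma(U)/2$, we get
\begin{equation}\label{tail}
\Pr(S\in U,\ |Z|>K)\le CD .
\end{equation}

\noindent\textbf{D. The sign is not encoded.}
Given $S$, draw $Z_\pm$ independently from the laws of $Z$ given $(S,\epsilon=\pm1)$. Their laws are at most $2\gamma$, and $\tau=\frac12\E[1_U(S)(\delta_{Z_+}-\delta_{Z_-})]$. Let $G=\{S\in U,\,|Z_+|\le K,\,|Z_-|\le K\}$ and $G'=\{S\in U\}\setminus G$. Write $\tau=\tau_G+\tau_{G'}$ accordingly. By \eqref{bilip}, \eqref{stab} and \eqref{tail},
\begin{equation}\label{twins}
\Pr(G')\le CD,\qquad\E\,1_G|Z_+-Z_-|^2\le CD .
\end{equation}
The Cauchy--Schwarz inequality gives $\|\tau_{G'}\|_\rho^2\le\Pr(G')\,\E\rho(Z_+-Z_-)\le CD$.

For $\tau_G$, we use a variant of the comparison between negative Sobolev and Wasserstein distances \citep{loeper}. We have $\|\tau_G\|_\rho=\sup|\int f\dd\tau_G|$. The supremum is over $f(z)=\int(e^{i\ip\xi z}-1)v(\xi)\dd\Lambda$, where $v$ has bounded support and $\|v\|_{L^2(\Lambda)}\le1$. Such $f$ are smooth. For a vector field $w\in L^2(\gamma)$, Lemma \ref{sample} gives
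\[
\Big|\int\nabla f\cdot w\dd\gamma\Big|\le\Big(\int|\xi|^2|\hat w|^2\dd\Lambda\Big)^{1/2}\le C\|w\|_{L^2(\gamma)} .
\]
So $\|\nabla f\|_{L^2(\gamma)}\le C$. Let $f^\sharp$ be the Hardy--Littlewood maximal function of $|\nabla f|1_{\{|z|\le5K\}}$. It is bounded in $L^2(\R^d)$. For $|z|,|z'|\le K$ we have $|f(z)-f(z')|\le C|z-z'|\{f^\sharp(z)+f^\sharp(z')\}$ \citep{haj}. Since $Z_\pm$ have bounded densities, the Cauchy--Schwarz inequality and \eqref{twins} give $\|\tau_G\|_\rho^2\le CD$.

Thus $\|\tau\|_\rho^2\le C_*D$, where $C_*$ depends on neither $Z$ nor $\eta$. Choose $\eta$ with $\eta^2C_*<1$. Then
\[
V_0+\eta^2\|\tau\|_\rho^2\le\sum_{j\le n}\theta_j^2-(1-\eta^2C_*)D ,
\]
so every maximizer has $D=0$. By \eqref{twins}, $Z_+=Z_-$ almost surely on $\{S\in U\}$. Hence $\epsilon1_U(S)$ is not a function of $Z$, and $Z$ is not sufficient. \qed

\subsection{Proof of Corollary \ref{examples}}

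The spectral measure of $|\ip az|^\alpha$ is $c|t|^{-1-\alpha}\mathrm dt$ on the line $\{ta\}$. For large $|t|$, it contributes about $|t|^{1-\alpha}$ to the integral defining $\kappa$ at $\zeta=ta$. So $\kappa=\infty$ when $\alpha<1$. Every $\rho$ of the form \eqref{norm} can be written as $\int|\ip az|\,\sigma(\mathrm da)$ with $\sigma$ a finite measure on the sphere. Hence it has $\kappa<\infty$. The functions $1-e^{-|z|}$ and $1-e^{-|z|^2}$ have spectral densities of order $O(|\xi|^{-d-1})$, so they also have $\kappa<\infty$.

If $\Lambda$ is rotation invariant and $|\zeta|\ge2$, then $\Lambda\{|\xi-\zeta|\le1\}\le C|\zeta|^{1-d}\Lambda\{|\xi|\ge1\}$. So $\kappa<\infty$ when $d\ge3$.

Condition (K2) follows from the Riemann--Lebesgue lemma if $\Lambda$ has a nonzero absolutely continuous part. It follows in the same way if $\Lambda$ has such a part on each of $d$ independent lines. This covers every norm of the form \eqref{norm}. In the rotation-invariant case, it follows because the Fourier transform of the uniform law on a sphere is less than $1$ away from the origin and vanishes at infinity. \qed

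\subsection{Proof of Theorem \ref{dim}}

The last assertion follows from Theorem \ref{main}(b) and the preceding proof. For (a) and (b), let $Z$ be a minimizer.

\medskip\noindent\textbf{A. Second-order expansion.}
With $\sigma$ as above,
\[
DF(z)h=-\int\ip ah\,\E[\operatorname{sign}\ip a{z-Z}\,M]\,\sigma(\mathrm da).
\]
By Lemma \ref{dens}, the variables $\ip aZ$ have uniformly bounded densities. So $DF$ is Lipschitz, and it is differentiable almost everywhere. The function $\psi$ is a supremum of functions $\ip mF+\text{const}$ with $\|m\|\le B$. Hence it is semiconvex.

We use Alexandrov's theorem \citep[Theorem 14.25]{villani}. At almost every $z$, the function $\psi$ has a second-order Taylor expansion, and every subgradient at $z+h$ equals $\nabla\psi(z)+D^2\psi(z)h+o(|h|)$. At such points where $D^2F$ also exists, define the symmetric matrix
\[
H(z,m)=D^2\psi(z)-\ip m{D^2F(z)}.
\]
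By \eqref{Delta}, $DF(z')^*m'$ is a subgradient of $\psi$ at $z'$ whenever $(z',m')\in\Gamma$. So for $(z,m)\in\Gamma$,
\begin{align}
\Delta(z,m;h)&=\tfrac12\ip{H(z,m)h}h+o(|h|^2),\label{taylor}\\
DF(z+h)^*(m'-m)&=H(z,m)h+o(|h|)\qquad\text{if }(z+h,m')\in\Gamma.\label{diff}
\end{align}
The remainders are uniform in $m$ and $m'$. By Egorov's theorem, they are also uniform in $z$ outside a set of arbitrarily small $\mu$-measure.

\medskip\noindent\textbf{B. The rank of $H$ is at most $k$, $\pi$-almost surely.}
This step is in the spirit of the rectifiability theorem of \citet{mpw}. Suppose that the claim fails. Then there are a coordinate subspace $V$ of dimension $k+1$, a constant $c>0$, and a compact set $\Gamma'\subset\Gamma$ with $\pi(\Gamma')>0$, such that on $\Gamma'$:
\begin{itemize}
\item $|H(z,m)h|\ge2c|h|$ for $h\in V$;
\item the remainder in \eqref{diff} is at most $c|h|$ for any two points of $\Gamma'$;
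\item each $m$ is the centered embedding of some $P_m\in\mathcal P$.
\end{itemize}
By \eqref{w1}, $|DF(z')^*(m'-m)|\le CW_1(P_m,P_{m'})$. So any two points of $\Gamma'$ with $z'-z\in V$ satisfy
\[
c|z'-z|\le CW_1(P_m,P_{m'}).
\]
Let $E$ be the projection of $\Gamma'$ on $\R^d$. The intersection of $E$ with any translate of $V$ is thus a Lipschitz image of a subset of $\mathcal P$. By (A2), it has zero $(k+1)$-dimensional measure. By Fubini's theorem, $E$ is Lebesgue null. This contradicts $\mu(E)>0$.

\medskip\noindent\textbf{C. Proof of (a).}
Suppose that $Z$ is not sufficient, and take $A$ as in \eqref{split}. By part B, the range of each $H(z,m_i)$, $i=1,2$, contains at most $k$ of the $a_j$. Since $J\ge2k+1$, some $a_j$ lies in neither range. Shrink $A$, keeping $\Pi(A)>0$, so that the same $a=a_j$ works throughout $A$. Projecting $a$ on the two kernels and rescaling gives measurable vectors $v_1,v_2$ with
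\[
H(z,m_i)v_i=0,\qquad\ip a{v_i}=1 .
\]
Shrink $A$ once more, so that $v_i$ and $H(z,m_i)$ are bounded and \eqref{taylor} is uniform. The set $A$ is now fixed.

Given $\eta>0$, split $A$ into finitely many sets $A_l$ on which $v_1,v_2$ are within $\eta$ of constant vectors $v_1^l,v_2^l$ with $\ip a{v_i^l}=1$. Use the parallelograms
\[
0,\quad rv_1^l,\quad rv_1^l+rv_2^l,\quad rv_2^l,\quad 0 .
\]
The odd edges are $\pm rv_1^l$ and the even edges are $\pm rv_2^l$. Since $\ip{Hv_i^l}{v_i^l}=\ip{H(v_i^l-v_i)}{v_i^l-v_i}$ for $H=H(z,m_i)$, the expansion \eqref{taylor} gives
\begin{equation}\label{cheap}
\mathrm{cost}(\pi')\le C\eta^2r^2+o(r^2)\qquad\text{as }r\to0,
\end{equation}
where $C$ does not depend on $\eta$.

Let $g_r(t)=r\cos(\pi t/r)$ on $[-K,K]$, extended continuously by constants, and let $f(z)=g_r(\ip az)$. The one-dimensional formula for the energy distance gives
\[
\|\tau\|_\rho^2\ge2c_j\int\tau\{z:\ip az\le t\}^2\dd t .
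\]
Integration by parts then shows that $\|f\|_*^2\le(2c_j)^{-1}\int(g_r')^2\le\pi^2K/c_j$, uniformly in $r$.

Take $\beta(z)=1\{\cos(\pi\ip az/r)\le-\frac12\}$. Each edge changes $\ip az$ by $\pm r$, so it reverses the sign of $f$. Where $\omega_l>0$, the function $f$ thus rises by at least $r$ on odd edges and falls by at least $r$ on even edges. As $r\to0$, translates of $q_l$ converge in $L^1$, and $\beta$ converges weakly-$*$ to $1/3$. Hence $\sum_l\int\omega_l\to\Pi(A)/12$. Divide the inequality of Lemma \ref{cycle} by $r^2$ and use \eqref{cheap}. In the limit,
\[
b^2\,\Pi(A)^2/144\le C\eta^2 .
\]
This is false for small $\eta$.

\medskip\noindent\textbf{D. Proof of (b).}
Since $d\ge2k+1$, the kernels of $H(z,m_1)$ and $H(z,m_2)$ share a nonzero vector. Shrink $A$ as in part C. We obtain a fixed coordinate vector $a$ and a bounded measurable $v$ in both kernels with $\ip av=1$. Approximate $v$ by constants $v^l$ as before. Use the polygons $0,rv^l,0$ and $\beta=1$. Then \eqref{cheap} holds again.

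Take $f\in C_c^\infty(\R^d)$ equal to $\ip az$ on $\{|z|\le K\}$. Since $\Lambda\ge c|\xi|^{-d-1}\mathrm d\xi$, Fourier inversion gives $\|f\|_*<\infty$. The increments of $f$ are $\pm r$, and $\sum_l\int\omega_l\to\Pi(A)/4$. Lemma \ref{cycle} gives $b^2\Pi(A)^2/16\le C\eta^2$, which is again false for small $\eta$. \qed

\subsection{Proof of Theorem \ref{cons}}

(a) Suppose that $\cE(Z_n)\to0$ and $s_n\to0$, but $\Res_{s_n}(Z_n)\ge c$. As in Lemma \ref{exist}, a subsequence of the laws of $(Z_n,M)$ converges to the law of $(Z,M)$ for a minimizer $Z$. For fixed $s$,
\[
\Res_s(Z_n)=\E\|M\|^2-\sum_I\frac{\|\E\,M1_{\{Z_n\in I\}}\|^2}{\Pr(Z_n\in I)},
\]
where $I$ runs over the dyadic cubes of side $s$. Their boundaries are $\mu_Z$-null. By Fatou's lemma and monotonicity in $s$,
\[
c\le\limsup_n\Res_s(Z_n)\le\Res_s(Z).
\]
Since $Z$ is sufficient, martingale convergence gives $\Res_s(Z)\to0$ as $s\to0$. This is a contradiction.

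(b) Put $\widetilde\cL(R)=-\cV(R(X))+\lambda'\mathsf W(\mu_{R(X)},\gamma)$. For $R\in\mathbf R_n$, the kernel of the $U$-statistic is $O(\log n)$. Rounding to a grid shows that the expected $\mathsf W$-distance between $\mu_{R(X)}$ and its empirical version is $O((n^{-1/(d+2)}\log n)^\alpha)$. Changing one observation changes each of these two statistics by $O(\log n/n)$. By the bounded differences inequality and (N1), the empirical objective converges to $\widetilde\cL$ uniformly on $\mathbf R_n$, in probability.

By \eqref{quad}, any two encoders satisfy
\[
|\cV(Z)-\cV(\tilde Z)|\le2B^2C_\rho\,\E|Z-\tilde Z|^\alpha .
\]
Let $\cV^*$ be the maximum of $\cV$ over Gaussian encoders. Lemma \ref{exist} and (N2) now give $\widetilde\cL(\widehat R_n)\le-\cV^*+o_P(1)$.

Given the sample, couple $Z_n=\widehat R_n(X)$ with a Gaussian encoder $\tilde Z_n$, optimally for $\mathsf W$. Then
\[
\{\cV^*-\cV(\tilde Z_n)\}+(\lambda'-2B^2C_\rho)\,\E|Z_n-\tilde Z_n|^\alpha\le\widetilde\cL(\widehat R_n)+\cV^* .
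\]
So both terms on the left tend to zero in probability. For fixed $s$, it follows that $\Pr([Z_n]_s\ne[\tilde Z_n]_s)\to0$ in probability. Moreover,
\[
\Res_s(Z_n)\le\Res_s(\tilde Z_n)+4B^2\,\Pr([Z_n]_s\ne[\tilde Z_n]_s).
\]
Apply part (a) with $\lambda=\infty$, and use $\Res_s\le B^2$. \qed

\subsection{Proof of Theorem \ref{calib}}

By Fourier inversion, $|\int g\dd(P-P')|\le C_g\|\mathsf m(P)-\mathsf m(P')\|$. So $\E[g(Y)\mid X]-\E g(Y)=\ip eM$ for some $e$ with $\|e\|\le C_g$. It suffices to bound $\E\operatorname{Var}(\ip eM\mid[Z]_s)$ for unit vectors $e$.

\medskip\noindent\textbf{A. An exchange inequality.}
Let $(Z,M)$ and $(\bar Z,\bar M)$ both have law $\pi$. Suppose that their joint law with an event $A$ is unchanged when the two pairs are interchanged. Then
\begin{equation}\label{exch}
\Big(\E\,1_A|f(Z)-f(\bar Z)|\,|\ip e{M-\bar M}|\Big)^2\le8\|f\|_*^2\Big(2\cE+\E\,1_A\ip{M-\bar M}{F(Z)-F(\bar Z)}\Big).
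\end{equation}
To see this, split $A$ into $A_+$ and $A_-$ according to the sign of $\{f(Z)-f(\bar Z)\}\ip e{M-\bar M}$. Replacing $Z$ by $\bar Z$ on $A_\pm$ preserves both marginals. By symmetry, its cost is $\frac12\E1_{A_\pm}\ip{M-\bar M}{F(Z)-F(\bar Z)}$. Apply Lemma \ref{basic} to each replacement and add the results.

\medskip\noindent\textbf{B. The exchangeable pair.}
Put $\delta=\sqrt\varepsilon$ and $K=C\sqrt{\log(1/\varepsilon)}$. Call $z$ \emph{good} if $|z|\le K$ and $(\mathrm d\mu/\mathrm d\gamma)(z)\le L$. By Lemma \ref{dens}, $Z$ is good except with probability $C\varepsilon$. Split the values of $M$ into the cells given by (A3) at scale $\delta$. By \eqref{w1}, the cells have diameter at most $\sqrt{2\delta}$ in $\bH$.

Let $(Z_1,M_1)$ and $(Z_2,M_2)$ be conditionally independent copies of $(Z,M)$ given $[Z]_s$. If $Z_1$ and $Z_2$ are both good, let $G$ be the pair of cells that contain $M_1$ and $M_2$. Otherwise put $G=*$. Let $(Z_1',M_1',Z_2',M_2')$ be a conditionally independent copy of the quadruple given $G$.

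For $2\sqrt{2\delta}\le t\le B$, let $A_t$ be the event that $G\ne*$ and the two cells contain points $m_1,m_2$ with $|\ip e{m_1-m_2}|>2t$. On this event, $|\ip e{M_1-M_2'}|\ge t$. Put
\[
p_t=\Pr(A_t),\qquad x_t=\E\,1_{A_t}|Z_1-Z_2'| .
\]
The pairs $(Z_1,M_1)$, $(Z_2',M_2')$ and the event $A_t$ satisfy the hypothesis of part A. By symmetry,
\begin{align*}
\E1_{A_t}\ip{M_1-M_2'}{F(Z_1)-F(Z_2')}={}&\E1_{A_t}\ip{M_1-M_2}{F(Z_1)-F(Z_2)}\\
&+\E1_{A_t}\ip{M_1-M_1'}{F(Z_2)-F(Z_2')} .
\end{align*}
The first term is at most $Cs$, because $F$ is Lipschitz. In the second, $M_1$ and $M_1'$ lie in the same cell. By \eqref{w1}, that term is at most $C\delta(x_t+s)$.

Let $f$ be a coordinate function, cut off smoothly at scale $K$ outside $\{|z|\le K\}$. By scaling, $\|f\|_*^2\le CK$. Apply \eqref{exch} and sum over the coordinates. This gives $t^2x_t^2\le CK(\delta^2+\delta x_t)$, and hence
\begin{equation}\label{xup}
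x_t\le CK\delta/t^2 .
\end{equation}

\noindent\textbf{C. Counting.}
The variable $G$ takes at most $C\delta^{-2k}$ values, and the density of $Z$ is bounded on the good set. By conditional independence,
\[
\Pr(A_t,\,|Z_1-Z_2'|\le r)\le\sum_{j\ne*}\sup_z\Pr(G=j,\,|Z_2-z|\le r)\le C\delta^{-2k}r^d .
\]
Choose $r$ so that the right side equals $p_t/2$. Then $x_t\ge rp_t/2=c\,p_t^{1+1/d}\delta^{2k/d}$. Together with \eqref{xup}, this gives
\[
p_t\le C\big(K\delta^{1-2k/d}\,t^{-2}\big)^{d/(d+1)} .
\]
Finally, $\Pr(|\ip e{M_1-M_2}|>2t)\le p_t+C\varepsilon$, and $t^{1-2d/(d+1)}$ is integrable at zero. Therefore
\[
2\,\E\operatorname{Var}(\ip eM\mid[Z]_s)=\int_0^B8t\,\Pr(|\ip e{M_1-M_2}|>2t)\dd t\le C\delta+CK\delta^{\frac{d-2k}{d+1}} .
\]
Substituting the values of $\delta$ and $K$ proves the theorem. \qed

\end{document}
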